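# On Delayed News and Exponentially Fast Social Mislearning

Claude

*Autonomous unpublished manuscript*

Abstract— **We study social learning in which each agent averages her own Bayesian posterior with the previous beliefs of her neighbors. The network is strongly connected, self-weights are positive, and the priors do not collectively exclude any state. Molavi, Rahnama Rad, Tahbaz-Salehi, and Jadbabaie showed that such agents learn an identifiable state exponentially fast and reach consensus, even if signals are correlated within a period. We determine how far this extends when signals reach different agents with different fixed delays, which leaves the law of each agent's own observations intact. Both conclusions hold if no agent is more than one period behind any of her neighbors. With three or more agents, this condition is necessary for them to hold for all weights and signals. Moreover, every weighted network of three or more agents admits delays of at most two periods and a three-state signal structure under which each agent would learn alone, yet all beliefs in the true state vanish exponentially fast and consensus fails. These examples come from a formula for the decay rates of all beliefs in the limit of weak signals. In that limit, with delays of at most $D$, the worst-case rate at which the truth is discarded is of order $\sqrt D$ times the agents' weighted information rate.**

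## I. Introduction

People often draw on common sources of information, but they seldom hear the same news at the same moment. A report may first reach someone through a friend whose opinion it has already changed, and only later reach her directly. If she sees only her friend's opinion, she may count the report twice. One might expect this to cause some overconfidence without changing what society eventually learns. We show that, in a standard model of social learning, it can make every agent certain that the true state is false.

The model is that of Jadbabaie *et al.* [1]. In each period, an agent applies Bayes' rule to a private signal and takes a convex combination of the result with her neighbors' beliefs. Molavi *et al.* [2] showed that beliefs in distinguishable wrong states then vanish exponentially fast, and they deduced that agents reach consensus. They allow dependence among the signals of one period and assume independence across periods. Their tools come from the ergodic theory of random matrix products, which suggests that the latter assumption might be dispensable.

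We make one change to their model: agent $i$ receives her component of each signal profile $d_i$ periods late. Her own signals remain i.i.d. with exactly the distribution she attributes to the true state, so she cannot detect the change from them.

In Section IV we show that exponential learning survives if $d_i\le d_j+1$ whenever $i$ listens to $j$. We then compute the decay rates of all beliefs in the limit of weak signals, for any stationary ergodic signal process with the correct marginals. They are the Lagrange multipliers of a concave quadratic program.

In Section V we show that the condition on delays is sharp. With three or more agents, every violation of it leads to rejection of the truth for suitable weights and signals. For any given weights, suitable signals and delays in $\{0,1,2\}$ have the same effect. The reason is that a fair coin whose tosses are sometimes counted twice resembles a biased coin whose direction of bias is unknown. We also give examples with arbitrarily strong signals, and we find the order of the worst-case rejection rate for weak signals. Section VI shows that consensus has the same threshold as learning.

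The closest earlier works are [2], the learning theorem of Molavi and Jadbabaie [3], and the bounds on learning rates in [4], [5]. Molavi *et al.* [6] and Oukaci *et al.* [7] extend learning to broad classes of aggregation rules. These works draw signal profiles independently over time, and we know of no earlier treatment of lagged dependence under this rule. Double counting is central to DeMarzo *et al.* [8]. Gagnon-Bartsch and Rabin [9] show that it drives beliefs to extreme states in a sequential model of naive inference, and Berk [10] shows that a misspecified Bayesian can oscillate between wrong states. Our linearized dynamics are related to models of dispersing populations, in which temporal correlation can turn decline into growth [11], [12]. That effect suggests that a wrong state might survive; our results concern the elimination of the true state from all admissible priors. The weak-signal analysis borrows the small-noise expansion of Tuljapurkar [13], the link between time-averaged replicator and best-reply dynamics [14], and the convergence argument for the Frank–Wolfe method [15].

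## II. Model

### A. Environment

The set of agents is $\mathcal N=\{1,\dots,n\}$. The state space $\Theta$ is finite, and $\theta^*$ is the true state. Agent $i$ has a finite signal space $S_i$ and likelihoods $\ell_i(s|\theta)>0$. We write $\bar\Theta$ for the set of states $\theta$ such that $\ell_i(\cdot|\theta)=\ell_i(\cdot|\theta^*)$ for every $i$. All probabilities are computed under $\theta^*$.

The *news profiles* $\xi_t=(\xi_{1,t},\dots,\xi_{n,t})$, $t\in\mathbb Z$, are i.i.d. with marginals $\ell_i(\cdot|\theta^*)$. The joint law of a profile is otherwise arbitrary. Agent $i$ has a *delay* $d_i\in\{0,\dots,D\}$, and at time $t$ she observes
$$\omega_{i,t}=\xi_{i,t-d_i}.$$
The model of [2] is the case $D=0$. Where explicitly stated, we allow more general signal processes $(\omega_t)$.

### B. Belief Updates

Starting from deterministic priors $\mu_{i,0}$, beliefs evolve according to
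$$\mu_{i,t}(\theta)=a_{ii}\,\mu_{i,t-1}(\theta)\frac{\ell_i(\omega_{i,t}|\theta)}{m_{i,t-1}(\omega_{i,t})}+\sum_{j\in\mathcal N_i}a_{ij}\,\mu_{j,t-1}(\theta).\tag{1}$$
Here $m_{i,t}(s)=\sum_\theta\ell_i(s|\theta)\mu_{i,t}(\theta)$ is agent $i$'s forecast, $A=(a_{ij})$ is a stochastic matrix, and $\mathcal N_i=\{j\ne i:a_{ij}>0\}$ is her set of neighbors.

### C. Notation

We write $\mu_t(\theta)$ for the column vector $(\mu_{i,t}(\theta))_i$, and $\mathbf 1$ for the vector of ones. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Let $\mathcal G_t=\sigma(\xi_\tau:\tau\le t)$.

## III. Assumptions

The first three assumptions are those of [2]. They are in force throughout.

*Assumption 1:* The matrix $A$ is irreducible.

*Assumption 2:* $\mu_{i,0}(\theta^*)>0$ for some $i$.

*Assumption 3:* $a_{ii}>0$ for every $i$.

Let $v>0$ be the probability vector with $v^\top A=v^\top$, and set
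$$p_i=v_ia_{ii},\qquad P=\operatorname{diag}(p_i),\qquad \Delta=\operatorname{diag}(a_{ii}),\qquad B_k=A^k-\mathbf 1v^\top .$$
By Assumptions 1 and 3, $\|B_k\|$ decays geometrically.

A wrong state that every prior excludes can never mislead anyone. From Section IV-B on, except in Proposition 7(a), we therefore also impose the following.

*Assumption 4:* Every state has positive prior probability for some agent.

We say that *the truth is rejected* if, for all priors satisfying Assumption 4, almost surely
$$\limsup_{t\to\infty}\frac1t\log\mu_{i,t}(\theta^*)<0\qquad\forall i\in\mathcal N .$$
These priors include common priors that are arbitrarily close to certainty in $\theta^*$.

## IV. Learning

### A. Timely News

Call the delays *timely* if
$$d_i\le d_j+1\qquad\text{whenever } j\in\mathcal N_i.\tag{2}$$
Delays in $\{0,1\}$ are timely on every network. Timely delays can also be long, as when news spreads from a source at one link per period.

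*Proposition 1:* Suppose that the delays are timely. For each $\theta\notin\bar\Theta$ there is a deterministic $\lambda(\theta)<0$ such that, almost surely,
$$\limsup_{t\to\infty}\frac1t\log\|\mu_t(\theta)\|\le\lambda(\theta).$$

The proof uses two lemmas. The first concerns forecasts.

*Lemma 1:* Under (2), $m_{i,t}\to\ell_i(\cdot|\theta^*)$ almost surely for every $i$.

*Proof:* By induction, $\mu_{i,t}$ is $\mathcal G_{t-d_i}$-measurable. Indeed, a neighbor's belief in (1) is $\mathcal G_{t-1-d_j}$-measurable, and $t-1-d_j\le t-d_i$. Hence $\omega_{i,t}$ is independent of $\mu_{i,t-1}$.

Let $H_t=\sum_iv_i\log\mu_{i,t}(\theta^*)\le0$. Since $A^n$ and the likelihoods are positive, $H_n$ is bounded below by a constant. Concavity of the logarithm gives, for $t>n$,
$$H_t\ge H_{t-1}+\sum_ip_i\log\frac{\ell_i(\omega_{i,t}|\theta^*)}{m_{i,t-1}(\omega_{i,t})}.\tag{3}$$
Taking expectations and summing,
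$$\sum_{t\ge n}\sum_ip_i\,\mathbb E\,\mathrm{KL}\big(\ell_i(\cdot|\theta^*)\,\|\,m_{i,t}\big)\le-\mathbb EH_n<\infty .$$
The divergences therefore tend to zero almost surely. ■

Fix $\theta\notin\bar\Theta$ and let $L_i=\ell_i(\cdot|\theta)/\ell_i(\cdot|\theta^*)$. For a signal profile $s$, put
$$M(s)=A+\operatorname{diag}\big(a_{ii}(L_i(s_i)-1)\big),$$
and let $\Phi_t=M(\omega_t)\cdots M(\omega_1)$. The factors are bounded, stationary, and ergodic. By the Furstenberg–Kesten theorem [16], $t^{-1}\log\|\Phi_t\|$ converges almost surely to
$$\lambda(\theta)=\inf_T\frac1T\,\mathbb E\log\|\Phi_T\|.$$

*Lemma 2:* Under (2), $\lambda(\theta)<0$.

*Proof:* Let $Z_T=v^\top\Phi_T\mathbf 1$, so that $\|\Phi_T\|\le Z_T/\min_iv_i$. Expanding over paths of agents gives
$$Z_T=\sum_{y_0,\dots,y_T}v_{y_T}\prod_{t=1}^Ta_{y_ty_{t-1}}\prod_{t:\,y_t=y_{t-1}}L_{y_t}(\omega_{y_t,t}).$$
Along a path of positive weight, the date $t-d_{y_t}$ is nondecreasing by (2). It increases by one whenever $y_t=y_{t-1}$. The likelihood ratios on a path therefore come from distinct news profiles, so they are independent with mean one.

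It follows that $\mathbb EZ_T=1$, and that $\mathbb E[Z_T|\mathcal G_t]$ is obtained by replacing each ratio dated after $t$ by one. This replacement leaves the first $t$ matrices unchanged and turns those after time $t+D$ into $A$. Since $v^\top A=v^\top$, the variable $W_t=\mathbb E[Z_T|\mathcal G_t]$ is the same for all $T\ge t+D$. Thus $(W_t)$ is a positive martingale.

Choose $R$ with $1/R\le L_i\le R$ for all $i$. The $D$ intermediate matrices lie entrywise between $A/R$ and $RA$, so
$$R^{-D}Z_t\le W_t\le R^DZ_t .$$
By martingale convergence, almost surely either $Z_t\to0$ or $\log Z_t$ is bounded.

We claim that, for some profile $s$ of positive probability, the spectral radius $\varrho$ of $M(s)$ differs from one. Otherwise each such $s$ admits a vector $x=x(s)>0$ with $M(s)x=x$, that is,
$$\sum_ja_{ij}\frac{x_j}{x_i}+a_{ii}(L_i(s_i)-1)=1\qquad\forall i.\tag{4}$$
Multiplying by $v_i$, summing, and averaging over $s$ gives $\mathbb E\sum_{i,j}v_ia_{ij}x_j/x_i=1$. Under the weights $v_ia_{ij}$, the ratios $x_j/x_i$ have geometric mean one. Equality in the arithmetic–geometric mean inequality forces $x_j=x_i$ whenever $a_{ij}>0$. Then (4) gives $L_i\equiv1$ for all $i$, contradicting $\theta\notin\bar\Theta$.

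Almost surely, the news contains arbitrarily long runs of this profile $s$, and hence so does $(\omega_t)$. Suppose that $\omega_{t+1}=\dots=\omega_{t+k}=s$. Comparing $v$ with the positive left Perron vector of $M(s)$ gives
$$\log Z_{t+k}-\log Z_t=k\log\varrho+O(1),$$
uniformly in $t$ and $k$. Thus $\log Z_t$ is unbounded, and $Z_t\to0$ almost surely. Since $\mathbb E\log^+Z_t\le1$, Fatou's lemma gives $\mathbb E\log Z_t\to-\infty$. Hence $\mathbb E\log\|\Phi_T\|<0$ for some $T$. ■

*Proof of Proposition 1:* By Lemma 1, almost surely there are $\epsilon_t\to0$ such that $\mu_t(\theta)\le(1+\epsilon_t)M(\omega_t)\mu_{t-1}(\theta)$ entrywise. Iterate and apply Lemma 2. ■

For $D=0$, this also completes two steps in [2]. It does not require every joint signal profile to have positive probability, and it justifies the passage from $\Phi_t\to0$ to a strictly negative exponent.

### B. Weak Signals

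When (2) fails, the martingale is lost, and we need another way to follow the nonlinear dynamics. In this subsection $(\omega_t)_{t\in\mathbb Z}$ may be any stationary ergodic process with marginals $\ell_i(\cdot|\theta^*)$. The likelihoods are
$$\ell_i(s|\theta)=\ell_i(s|\theta^*)\big(1+\beta h_i^\theta(s)\big),\tag{5}$$
where $|h_i^\theta|\le1$, $h_i^{\theta^*}=0$, and $\mathbb Eh_i^\theta(\omega_{i,0})=0$. We let $\beta\to0$ with everything else fixed.

Write $\mathbf h_t^\theta=(h_i^\theta(\omega_{i,t}))_i$. Define
$$C_0=P-pp^\top,\qquad C_k=PB_{k-1}\Delta,\qquad C_{-k}=C_k^\top\qquad(k\ge1),$$
and
$$\Sigma_{\theta\theta'}=\sum_{k\in\mathbb Z}\mathbb E\big[(\mathbf h_0^\theta)^\top C_k\mathbf h_{-k}^{\theta'}\big],\qquad\sigma_\theta^2=\mathbb E\big[(\mathbf h_0^\theta)^\top P\mathbf h_0^\theta\big],\qquad\Gamma_\theta=\Sigma_{\theta\theta}-\sigma_\theta^2 .$$

The matrix $\Sigma$ is positive semidefinite. To see this, take a stationary Markov chain on $\mathcal N$, independent of the signals, with $\mathbb P(Y_{t-1}=j\,|\,Y_t=i)=a_{ij}$. Let $X_{i,t}$ be the indicator of $Y_t=Y_{t-1}=i$. Then $\mathbb EX_t=p$ and $\mathbb E(X_t-p)(X_{t-k}-p)^\top=C_k$. Thus $\Sigma$ is the limiting covariance matrix of the variables $T^{-1/2}\sum_{t=1}^T(X_t-p)^\top\mathbf h_t^\theta$.

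On the simplex over $\Theta$, consider the concave function and its gradient
$$U(\pi)=\tfrac12\big(\Gamma^\top\pi-\pi^\top\Sigma\pi\big),\qquad F(\pi)=\tfrac12\Gamma-\Sigma\pi .$$
Let $\pi^*$ maximize $U$. First-order optimality gives
$$U(\pi^*)-U(\pi)\ge\tfrac12(\pi-\pi^*)^\top\Sigma(\pi-\pi^*).\tag{6}$$
Consequently $\Sigma\pi^*$ is the same for all maximizers, and so are the multipliers
$$r_\theta=\max_{\theta'}F_{\theta'}(\pi^*)-F_\theta(\pi^*).$$
Finally, let $\pi_t(\theta)=v^\top\mu_t(\theta)$ and $\bar\pi_t=t^{-1}\sum_{\tau=0}^{t-1}\pi_\tau$.

*Proposition 2:* For every $\epsilon>0$ there is $\beta_0>0$, independent of the priors, with the following property. If $0<\beta<\beta_0$, then almost surely, for all large $t$,
$$U(\bar\pi_t)\ge U(\pi^*)-\epsilon\qquad\text{and}\qquad\left|\frac{\log\mu_{i,t}(\theta)}{\beta^2t}+r_\theta\right|\le\epsilon\quad\forall i,\theta .$$

The main step is to express current odds in terms of time-averaged beliefs. The expansion below is in relative terms, so it remains valid near the boundary of the simplex. Its implied constants depend only on $A$ and $|\Theta|$.

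*Lemma 3:* There are deterministic $\eta=\eta(\beta)>0$, tending to zero with $\beta$, such that for small $\beta$, almost surely and for all large $t$,
$$\mu_{i,t}(\theta)=(1+O(\beta))\pi_t(\theta),\qquad\left|\frac1{\beta^2t}\log\frac{\pi_t(\theta)}{\pi_t(\theta^*)}-F_\theta(\bar\pi_t)\right|\le\eta\qquad\forall i,\theta.$$
Moreover, $\|\pi_t-\pi_{t-1}\|=O(\beta)$ for all $t$.

*Proof:* Fix $\theta$. Equation (1) reads $\mu_t(\theta)=(A+\Delta\operatorname{diag}(e_t))\mu_{t-1}(\theta)$, where
$$e_{i,t}=e_{i,t}^\theta=\beta\,\frac{h_i^\theta(\omega_{i,t})-\bar h_{i,t}}{1+\beta\bar h_{i,t}},\qquad\bar h_{i,t}=\sum_{\theta'}\mu_{i,t-1}(\theta')h_i^{\theta'}(\omega_{i,t}).$$
Put $u_t=\mu_t(\theta)/\pi_t(\theta)-\mathbf 1$. Then $v^\top u_t=0$ and $\|u_t\|\le1/\min_iv_i$. Multiplying the recursion by $v^\top$ gives
$$\frac{\pi_t(\theta)}{\pi_{t-1}(\theta)}=1+\delta_t,\qquad\delta_t=p^\top e_t+e_t^\top Pu_{t-1}=O(\beta),$$
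which proves the last claim. Also, $u_t=Au_{t-1}+f_t$, where
$$f_t=\frac{\Delta e_t+\Delta\operatorname{diag}(e_t)u_{t-1}-\delta_t(\mathbf 1+Au_{t-1})}{1+\delta_t}=O(\beta).$$
Since $v^\top f_t=0$, we have
$$u_t=B_tu_0+\sum_{k=0}^{t-1}B_kf_{t-k}.\tag{7}$$
Thus $u_t=O(\beta)$ for large $t$, which is the first claim. Substituting this into $f_t$ gives $f_t=B_0\Delta e_t+O(\beta^2)$ for large $t$.

For a given $t$, set $g_\tau=\mathbf h_\tau^\theta-\sum_{\theta'}\pi_{t-1}(\theta')\mathbf h_\tau^{\theta'}$. The two claims already proved give
$$e_{t-k}=\beta g_{t-k}+O\big((k+1)\beta^2\big)$$
whenever $k\ge0$ and $t-k$ is large. We have $B_kB_0=B_k$, and the contribution of early times to (7) vanishes as $t\to\infty$. Hence, for large $t$,
$$u_{t-1}=\beta\sum_{k\ge1}B_{k-1}\Delta g_{t-k}+O(\beta^2),$$
and therefore
$$\log(1+\delta_t)=p^\top e_t^\theta+\beta^2\Big[\sum_{k\ge1}g_t^\top C_kg_{t-k}-\tfrac12(p^\top g_t)^2\Big]+O(\beta^3).\tag{8}$$

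Define bounded, stationary, symmetric matrices, which do not depend on $\beta$, by
$$Q_t(\theta,\theta')=\sum_{k\ge1}\big[(\mathbf h_t^\theta)^\top C_k\mathbf h_{t-k}^{\theta'}+(\mathbf h_t^{\theta'})^\top C_k\mathbf h_{t-k}^\theta\big]-(p^\top\mathbf h_t^\theta)(p^\top\mathbf h_t^{\theta'}),$$
$$V_t(\theta,\theta')=Q_t(\theta,\theta')+(\mathbf h_t^\theta)^\top P\mathbf h_t^{\theta'} .$$
Then $\mathbb EV_t=\Sigma$ and $\mathbb EQ_t(\theta,\theta)=\Gamma_\theta$. The bracket in (8) equals
$$\tfrac12Q_t(\theta,\theta)-(Q_t\pi_{t-1})_\theta+\tfrac12\pi_{t-1}^\top Q_t\pi_{t-1}.$$
For $\theta=\theta^*$ only the last term remains. Furthermore,
$$e_{i,t}^\theta-e_{i,t}^{\theta^*}=\beta h_i^\theta(\omega_{i,t})(1-\beta\bar h_{i,t})+O(\beta^3).$$
Subtracting (8) for $\theta^*$ from (8) for $\theta$, we find that the increment of $\log(\pi_t(\theta)/\pi_t(\theta^*))$ is
$$\beta p^\top\mathbf h_t^\theta+\beta^2\big[\tfrac12Q_t(\theta,\theta)-(V_t\pi_{t-1})_\theta\big]+O(\beta^3).\tag{9}$$

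By the ergodic theorem, $p^\top\mathbf h_t^\theta$ and $Q_t(\theta,\theta)$ have time averages $0$ and $\Gamma_\theta$. To handle the remaining term, average over sliding windows of length $J$. Within a window, $\pi_\tau$ changes by $O(J\beta)$. The ergodic theorem then gives
$$\limsup_{t\to\infty}\Big\|\frac1t\sum_{\tau=1}^t(V_\tau-\Sigma)\pi_{\tau-1}\Big\|\le\mathbb E\Big\|\frac1J\sum_{k=1}^JV_k-\Sigma\Big\|+O(J\beta).$$
With $J=\lceil\beta^{-1/2}\rceil$, the right side tends to zero with $\beta$. Summing (9) completes the proof. ■

*Proof of Proposition 2:* Take $t$ large. If $F_\theta(\bar\pi_t)\le\max_{\theta'}F_{\theta'}(\bar\pi_t)-3\eta$, then Lemma 3 gives $\pi_t(\theta)\le e^{-\eta\beta^2t}$. Hence, for large $t$,
$$F(\bar\pi_t)^\top\pi_t\ge\max_\theta F_\theta(\bar\pi_t)-4\eta\ge F(\bar\pi_t)^\top\pi^*-4\eta .$$
Let $G_t=U(\pi^*)-U(\bar\pi_t)$. By concavity, $G_t\le F(\bar\pi_t)^\top(\pi^*-\bar\pi_t)$. Since $\bar\pi_{t+1}=\bar\pi_t+(\pi_t-\bar\pi_t)/(t+1)$, we obtain
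$$G_{t+1}\le G_t-\frac{G_t-4\eta}{t+1}+O(t^{-2}).$$
Thus $(t+1)G_{t+1}\le tG_t+4\eta+O(1/t)$, and $\limsup_tG_t\le4\eta$. This proves the first claim.

By (6), $F(\bar\pi_t)=F(\pi^*)+O(\sqrt\eta)$ for large $t$. Since $1/|\Theta|\le\max_\theta\pi_t(\theta)\le1$,
$$\log\mu_{i,t}(\theta)=\log\frac{\pi_t(\theta)}{\pi_t(\theta^*)}-\max_{\theta'}\log\frac{\pi_t(\theta')}{\pi_t(\theta^*)}+O(1).$$
Lemma 3 now gives the second claim. ■

We mostly use the following special case.

*Corollary 1:* Let $\Theta=\{-1,0,1\}$, $\theta^*=0$, and $h_i^\theta=\theta h_i$. Write $\gamma=\Gamma_1=\Gamma_{-1}$.

(a) If $\gamma>0$, then $r_0=\gamma/2$ and the truth is rejected for all small $\beta$. The unique maximizer of $U$ is $(\frac12,0,\frac12)$.

(b) If $\gamma<0$, then $r_{\pm1}=|\gamma|/2$ and the truth is almost surely learned exponentially fast for all small $\beta$.

*Proof:* Here
$$2U(\pi)=\gamma(1-\pi(0))-\Sigma_{11}(\pi(1)-\pi(-1))^2,\qquad\Sigma_{11}=\gamma+\sigma_1^2\ge0 .$$
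The maximizer is $(\frac12,0,\frac12)$ in case (a) and $(0,1,0)$ in case (b). In both cases $F(\pi^*)=(\gamma/2,0,\gamma/2)$. ■

## V. Mislearning

We return to delayed news. The signals $\omega_{i,0}$ and $\omega_{j,-k}$ are independent unless $k=d_i-d_j$. Writing $h_i^\theta$ for $h_i^\theta(\xi_{i,0})$, we obtain
$$\Gamma_\theta=\mathbb E\Big[2\sum_{i,j:\,d_i>d_j}K_{ij}h_i^\theta h_j^\theta-\Big(\sum_ip_ih_i^\theta\Big)^2\Big],\qquad K_{ij}=p_i\,(A^{d_i-d_j-1})_{ij}\,a_{jj}.\tag{10}$$
The first term measures double counting, and the second drives learning.

A *coin environment* has $\Theta=\{-1,0,1\}$, $\theta^*=0$, $S_i=\{-1,1\}$, and
$$\ell_i(s|\theta)=\tfrac12(1+\beta c_i\theta s),\qquad |c_i|\le1,\quad0<\beta<1 .$$
The coins are in truth fair, and the wrong states assert opposite biases. An isolated Bayesian agent with $c_i\ne0$ and a positive prior learns the truth exponentially fast. We say that the coin is *common* if $\xi_{1,t}=\dots=\xi_{n,t}$. In that case (10) becomes
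$$\gamma=2\sum_{i,j:\,d_i>d_j}K_{ij}c_ic_j-\Big(\sum_ip_ic_i\Big)^2 .\tag{11}$$

### A. The Threshold

Our main result shows that Proposition 1 cannot be improved.

*Proposition 3:* Let $n\ge3$.

(a) For every matrix $A$ satisfying Assumptions 1 and 3, there are delays in $\{0,1,2\}$ and a coin environment in which the truth is rejected.

(b) For every strongly connected graph and all delays violating (2), there are weights on that graph satisfying Assumptions 1 and 3 and a coin environment in which the truth is rejected.

In both cases one can take $\gamma>0$, every $c_i$ nonzero, and a news distribution of full support.

*Proof:* We start with a common coin.

(a) Choose $i$ and $j\in\mathcal N_i$. Set $d_j=0$, $d_i=2$, and all other delays equal to one. The coefficient in (10) vanishes for pairs whose delays differ by one, so the only nonzero coefficient is $K_{ij}=p_ia_{ij}a_{jj}$. Take $c_i=c_j=c$, and give every other agent the coefficient
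$$-c\,\frac{p_i+p_j}{\sum_{l\ne i,j}p_l}.$$
For small $c>0$, all coefficients lie in $[-1,1]$. The square in (11) vanishes, and $\gamma=2c^2K_{ij}>0$.

(b) Choose $j\in\mathcal N_i$ with $d_i\ge d_j+2$, and a third agent $k$. Start from any admissible weights and multiply row $k$ of $A-I$ by $\epsilon\in(0,1)$. Before normalization, this divides $v_k$ by $\epsilon$ and leaves the other entries of $v$ unchanged. Thus $p_i$ and $p_j$ are of exact order $\epsilon$. Take $c_i=c_j=1$ and all other coefficients zero. Then
$$\gamma\ge2p_ia_{ij}a_{jj}^{\,d_i-d_j-1}-(p_i+p_j)^2,$$
which is positive for small $\epsilon$.

By (10), $\gamma$ is continuous in the coefficients and in the news distribution. We may therefore make all coefficients nonzero, and replace the common coin by independent fair coins with a small probability, while keeping $\gamma>0$. Corollary 1 completes the proof. ■

Thus, on a given graph with $n\ge3$, exponential learning holds for all weights and signal structures if and only if the delays are timely.

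The construction in (a) uses negatively correlated evidence in order to cover every matrix $A$. On a large sparse network, slight positive correlation can suffice.

*Example 1:* Place an even number $n\ge10$ of agents on a ring, with $a_{ii}=\frac12$, $a_{i,i\pm1}=\frac14$, and $c_i=1$. Odd agents have delay zero and even agents have delay two. The coins of agents $2k-1$ and $2k$ have correlation $\rho$, and distinct pairs are independent. By (10),
$$\gamma=\frac\rho{16}-\frac{1+\rho}{4n}.$$
For sufficiently weak signals, the truth is learned if $\rho<4/(n-4)$ and rejected if $\rho>4/(n-4)$.

Arithmetic averaging is essential to these failures. If the average in (1) is geometric and priors are positive, the log-odds obey a linear recursion driven by log-likelihood ratios. Their growth rates depend only on the marginals (see [5]), so delays have no effect on them.

### B. Strong Signals

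Rejection of the truth is not confined to weak signals.

*Proposition 4:* Fix any $\beta\in(0,1)$. Take three agents and a common coin, with coefficients $(1,1,0)$, delays $(0,2,0)$, and
$$A=\begin{pmatrix}a&0&1-a\\1-a&a&0\\0&a^3&1-a^3\end{pmatrix}.$$
For all sufficiently small $a>0$, the truth is rejected.

*Proof:* Implied constants depend only on $\beta$, and $\xi_t$ denotes the common toss. Let $b_{i,t}=\mu_{i,t}(1)-\mu_{i,t}(-1)$. The Bayes factor
$$R_{i,t}(\theta)=\frac{1+\beta\theta\omega_{i,t}}{1+\beta b_{i,t-1}\omega_{i,t}},\qquad i=1,2,$$
is bounded and affine in $\theta$. For $t\ge3$, put $x_t=\mu_{1,t}/\mu_{3,t}$ and $y_t=\mu_{2,t}/\mu_{3,t}$, regarded as functions of $\theta$. Then, for $t>3$,
$$q_t:=\mu_{3,t}/\mu_{3,t-1}=1+a^3(y_{t-1}-1),$$
$$q_tx_t=aR_{1,t}x_{t-1}+1-a,\qquad q_ty_t=aR_{2,t}y_{t-1}+(1-a)x_{t-1}.$$
Since $q_t\ge1-a^3$, for small $a$ we have $x_t\le x_{t-1}/2+1$ and $y_t\le y_{t-1}/2+x_{t-1}$. Eventually, therefore, $x_t\le3$, $y_t\le7$, and $q_t=1+O(a^3)$. Iterating the recursions gives, for large $t$, $x_t=1+O(a)$ and
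$$\frac{y_t}{(1-a)^2}=1+a(R_{1,t-1}+R_{2,t})+a^2\big(R_{1,t-1}R_{1,t-2}+R_{2,t}R_{1,t-2}+R_{2,t}R_{2,t-1}\big)+O(a^3).$$

In particular $b_{i,t}=b_{3,t}+O(a)$, while $b_{3,t}$ changes by $O(a^3)$ per period. Set
$$g_t=\frac{\beta\xi_t}{1+\beta b_{3,t-1}\xi_t}.$$
The slopes in $\theta$ of $R_{1,t}$ and $R_{2,t}$ are $g_t+O(a)$ and $g_{t-2}+O(a)$, respectively.

Let $\Psi_t=\log\big(\mu_{3,t}(1)\mu_{3,t}(-1)/\mu_{3,t}(0)^2\big)$. Its increment is the second difference in $\theta$ of $\log q_{t+1}$. Second differences annihilate affine functions, so
$$\Psi_{t+1}-\Psi_t=2a^5\big(g_{t-1}g_{t-2}+g_{t-2}^2+g_{t-2}g_{t-3}\big)+O(a^6).$$

The mean $\bar g_t=\mathbb E[g_t|\mathcal G_{t-1}]$ is a Lipschitz function of $b_{3,t-1}$. Hence
$$g_tg_{t-1}=(g_t-\bar g_t)g_{t-1}+\bar g_{t-1}(g_{t-1}-\bar g_{t-1})+\bar g_{t-1}^2+O(a^3).$$
The first two terms are bounded martingale differences, so their time averages vanish almost surely. The third is nonnegative. Since $g_t^2\ge\beta^2/4$, for small $a$ we obtain
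$$\liminf_{t\to\infty}\Psi_t/t\ge a^5\big(\beta^2/2-O(a)\big)>0 .$$
Finally, $\mu_{3,t}(0)\le e^{-\Psi_t/2}$, and $x_t$ and $y_t$ are bounded. ■

### C. Speed of Rejection

We next ask how fast the truth can be discarded under weak signals. Let $\mathcal I=\frac12\max_\theta\sigma_\theta^2$. Then $\beta^2\mathcal I$ is the leading term of the weighted information rate
$$\max_\theta\sum_ip_i\,\mathrm{KL}\big(\ell_i(\cdot|\theta^*)\,\|\,\ell_i(\cdot|\theta)\big).$$
When every $\Gamma_\theta\le0$, the rates of learning satisfy $r_\theta=-\Gamma_\theta/2\le\mathcal I$. Rejection can be much faster.

*Proposition 5:* For every network, every family (5), and all delays in $\{0,\dots,D\}$,
$$r_{\theta^*}\le(8\sqrt D+1)\,\mathcal I .$$
Conversely, as $D\to\infty$, there are networks with a common coin, identical likelihoods, and delays at most $D$ for which $\mathcal I=\frac14$ and
$$r_{\theta^*}\ge\big(\tfrac{\sqrt2}3-o(1)\big)\sqrt D\,\mathcal I .$$

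*Proof:* Since $F_{\theta^*}=0$, first-order optimality gives
$$r_{\theta^*}=F(\pi^*)^\top\pi^*\le\tfrac12\max_\theta\Gamma_\theta .$$
For a vector $c\ge0$, put $\kappa=\sum_{d_i>d_j}K_{ij}c_ic_j$ and $\nu=\sum_ip_ic_i^2$. It suffices to prove $2\kappa\le(8\sqrt D+1)\nu$, since we can then take $c_i=|h_i^\theta|$ inside the expectation in (10).

Let $c_i^{(t)}=c_i$ if $d_i=t$, and zero otherwise. Define $z_{-1}=0$ and $z_t=Az_{t-1}+\Delta c^{(t)}$. Then $z_t\ge0$ and
$$\kappa=\sum_ip_ic_iz_{i,d_i-1}.$$
The number $z_{i,t}$ is the mean of a random variable that equals $z_{i,t-1}+c_i^{(t)}$ with probability $a_{ii}$, and $z_{j,t-1}$ with probability $a_{ij}$ for $j\ne i$. Bound its variance from below by the contribution of the first outcome. Summing with weights $v_i$ gives
$$\sum_iv_iz_{i,t}^2+\sum_ip_i\big(z_{i,t-1}+c_i^{(t)}-z_{i,t}\big)^2\le\sum_iv_iz_{i,t-1}^2+\sum_{i:\,d_i=t}p_i\big(2c_iz_{i,t-1}+c_i^2\big).$$
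The last sum is nonnegative, and its total over $t$ is $\mathcal E=2\kappa+\nu$. Therefore
$$\sum_iv_iz_{i,t}^2\le\mathcal E\quad\forall t,\qquad\sum_ip_i\sum_{0\le t<d_i}(z_{i,t}-z_{i,t-1})^2\le\mathcal E .$$
Using $x^2-y^2\le2x(x-y)$, $p_i\le v_i$, and the Cauchy–Schwarz inequality,
$$\sum_ip_iz_{i,d_i-1}^2\le2\sum_ip_i\sum_{0\le t<d_i}z_{i,t}(z_{i,t}-z_{i,t-1})\le2\sqrt D\,\mathcal E .$$
A second application of Cauchy–Schwarz gives $\kappa^2\le2\sqrt D\,\nu\mathcal E$. Hence
$$(2\kappa-\nu)\mathcal E\le4\kappa^2\le8\sqrt D\,\nu\mathcal E,$$
which proves the upper bound.

For the converse, take a directed ring of $n=\lfloor D/2\rfloor+1$ agents, with $a_{ii}=a_{i,i-1}=\frac12$, $d_i=2(i-1)$, and $c_i=1$. Then $p_i=1/(2n)$ and $\mathcal I=\frac14$. For $1\le k<i$,
$$K_{i,i-k}\ge\frac1{4n}\binom{2k-1}k2^{1-2k}\ge\frac1{8n\sqrt k}.$$
By (11),
$$\gamma\ge\frac1{4n}\sum_{k=1}^{n-1}\frac{n-k}{\sqrt k}-\frac14=\big(\tfrac13-o(1)\big)\sqrt n .$$
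For large $n$, Corollary 1 gives $r_{\theta^*}/\mathcal I=2\gamma$. ■

### D. Two States and Two Agents

Rejection of the truth requires at least three states. Inequality (3) holds path by path for any delays. If all beliefs converged to a point mass on some $\theta\notin\bar\Theta$, it would give
$$\liminf_{t\to\infty}H_t/t\ge\sum_ip_i\,\mathrm{KL}\big(\ell_i(\cdot|\theta^*)\,\|\,\ell_i(\cdot|\theta)\big)>0$$
outside a null set, contradicting $H_t\le0$. If instead the only wrong state lies in $\bar\Theta$, then $\pi_t$ is constant.

Two agents are safe from delays when signals are weak. Suppose that $d_2-d_1=d\ge2$, and let $\alpha=a_{11}+a_{22}-1\in(-1,1)$. With $x_i=p_ih_i^\theta$, formula (10) gives
$$\Gamma_\theta=-\mathbb E\big[x_1^2+x_2^2+2\alpha^{d-1}x_1x_2\big]<0\qquad\forall\theta\notin\bar\Theta .$$
Slightly more general dependence, however, defeats two agents as well.

*Proposition 6:* For every $A$ with $n\ge2$, there are a three-state environment and a signal process under which the truth is rejected, although each agent's signals are i.i.d. with the correct law and the joint process is independent across consecutive blocks of three periods.

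*Proof:* Let $(\zeta_t)$ be i.i.d. and uniform on $\{-1,0,1\}$. Divide time into blocks of length three. Obtain $\zeta'$ from $\zeta$ by interchanging the block values $x=(1,-1,1)$ and $x'=(0,1,0)$, leaving all other blocks unchanged. Then $\zeta'$ is also i.i.d. and uniform. Choosing the phase of the blocks uniformly makes $(\zeta,\zeta')$ stationary and ergodic. Any almost sure conclusion then holds for each of the three phases.

Choose $j\in\mathcal N_i$, and let $j$ observe $\zeta$ and $i$ observe $\zeta'$. In Corollary 1, take $h_j(s)=cs/p_j$ and $h_i(s)=-cs/p_i$, with $c>0$ small. All other agents receive constant signals.

Put $T_k=-(C_k)_{ij}/(p_ip_j)$. Then
$$T_0=T_{\pm1}=1,\qquad T_2=1-a_{ij}/v_j,\qquad T_{-2}=1-a_{ji}/v_i .$$
Let $\mathsf T=(T_{k-l})_{k,l=1}^3$, and let $w$ and $w'$ be corresponding blocks of $\zeta$ and $\zeta'$. The definition of $\gamma$ gives
$$\gamma=-\tfrac43c^2+\tfrac23c^2\,\mathbb E[w'^\top\mathsf Tw].$$
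Since $\mathbb E[w^\top\mathsf Tw]=2$ and $x-x'=(1,-2,1)$,
$$\mathbb E[w'^\top\mathsf Tw]=2-\frac1{27}(x-x')^\top\mathsf T(x-x')=2+\frac1{27}\Big(\frac{a_{ij}}{v_j}+\frac{a_{ji}}{v_i}\Big).$$
Thus $\gamma>0$, and Corollary 1 applies. ■

## VI. Consensus

Agents who reject the truth might still come to agree with one another. In the environments of Proposition 3, with $\beta$ small, they do not. For $n\ge3$, timeliness is therefore also the exact condition for consensus under all weights and signal structures.

*Proposition 7:*

(a) If the delays are timely, then almost surely all beliefs converge exponentially fast to a common limit.

(b) Consider a coin environment with delayed news and $\gamma>0$, under Assumption 4. For all small $\beta$, almost surely the belief profile does not converge, and
$$\limsup_{t\to\infty}\max_{i,j}|\mu_{i,t}(1)-\mu_{j,t}(1)|>0 .$$

*Proof:* (a) As in [2], we deduce consensus from exponential learning. States outside $\bar\Theta$ are covered by Proposition 1. That proposition also shows that forecasts converge exponentially fast. For $\theta\in\bar\Theta$, we therefore have $\mu_t(\theta)=A\mu_{t-1}(\theta)+f_t$ with $f_t$ exponentially small. Hence $v^\top\mu_t(\theta)$ converges exponentially fast, and
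$$B_0\mu_t(\theta)=B_t\mu_0(\theta)+\sum_{k=0}^{t-1}B_kf_{t-k}$$
vanishes exponentially fast.

(b) By Proposition 2 and Corollary 1, for small $\beta$ the average $\bar\pi_t(1)$ eventually lies in $(0.4,0.6)$. The steps of $\pi_t(1)$ are $O(\beta)$, so it cannot jump across $[\frac13,\frac23]$. It must therefore visit this interval infinitely often.

Since $\gamma>0$, formula (10) provides agents $i,j$ with $d_i\ne d_j$ and $c_ic_j\ne0$. The event
$$E_t=\{c_i\omega_{i,t+D+1}>0>c_j\omega_{j,t+D+1}\}$$
has probability $\frac14$, is independent of $\mathcal G_t$, and belongs to $\mathcal G_{t+D+1}$. The conditional Borel–Cantelli lemma [17] states that adapted events almost surely occur infinitely often when the sum of their one-step conditional probabilities diverges. Apply it along each residue class modulo $D+1$. Almost surely, $E_t$ and $\pi_t(1)\in[\frac13,\frac23]$ occur together infinitely often.

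At such a large time $t$, Lemma 3 gives $\mu_{l,t+D}(1)\in[\frac14,\frac34]$ for every agent $l$, provided that $\beta$ is small. For a belief $\mu$ with $b=\mu(1)-\mu(-1)$, a Bayesian update on the signal $s$ changes $\mu(1)$ by
$$\mu(1)\,\frac{\beta c_ls(1-b)}{1+\beta c_lbs}.$$
When $\mu(1)\in[\frac14,\frac34]$, this has the sign of $c_ls$ and magnitude at least $\beta|c_l|/32$.

Let $w_t=\mu_t(1)-A\mu_{t-1}(1)$. Its $l$th entry is $a_{ll}$ times this change. Thus there is $\delta>0$ such that $w_{i,t}-w_{j,t}\ge\delta$ infinitely often. Reversing the signs in $E_t$ shows that $w_{i,t}-w_{j,t}\le-\delta$ infinitely often as well. Convergence of the belief profile would make this difference converge, and vanishing disagreement would make it tend to zero. Both are excluded. ■

## VII. Conclusion

Exponential learning and consensus under linear belief averaging tolerate arbitrary correlation within a news profile, together with a lag of one period along each link. Under the standing assumptions, two periods of delay can reverse both conclusions on every network of three or more agents, even though each agent has a correct model of her own signals and could learn from them alone. For weak signals, a quadratic program gives the decay rates of all beliefs, and the worst-case rejection rate, relative to the weighted information rate, grows as the square root of the largest delay.

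We have not determined whether fixed delays can prevent two agents from learning when signals are strong. The worst-case rate of rejection outside the weak-signal limit also remains open.
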